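# A short proof of the excitation condition for bounded Sign-Perturbed-Sums (SPS) confidence regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear regression, the boundedness of a Sign-Perturbed-Sums (SPS) confidence region can be certified by checking that certain matrices, one for each string of signs, are positive definite. Assuming that the regressors span the parameter space, Carè proved that such a matrix is positive definite exactly when the regressors with a plus sign and those with a minus sign each span that space. We prove this theorem, under the same assumption, with two lines of algebra: we factor the matrix and invert the product. The matrix square roots and the simultaneous diagonalisation of the original proof are not needed, and no eigenvalues are used.

*Key words:* System identification; confidence regions; excitation; parallel sum.

## 1 Introduction

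Let scalar outputs $Y_1,\dots,Y_n$ be generated by

$$Y_t=\varphi_t^\top\theta^*+N_t,$$

with known deterministic regressors $\varphi_t\in\mathbb R^d$, an unknown parameter $\theta^*\in\mathbb R^d$ and noise $N_t$. As in [2,3], our standing assumption is that

$$R_n\triangleq\frac1n\sum_{t=1}^n\varphi_t\varphi_t^\top$$

is invertible. There is then a unique least squares estimate $\hat\theta_n$.

The SPS algorithm of Csáji, Campi and Weyer [3] takes two integers $1\le q<m$ and draws independent fair signs $\alpha_{i,t}\in\{-1,+1\}$, for $i=1,\dots,m-1$ and $t=1,\dots,n$. With $\alpha_{0,t}=1$, it forms the sums

$$S_i(\theta)\triangleq\frac1n R_n^{-\frac12}\sum_{t=1}^n\alpha_{i,t}\varphi_t(Y_t-\varphi_t^\top\theta),\qquad i=0,\dots,m-1.$$

In this notation, the normal equation reads $S_0(\hat\theta_n)=0$. To test a candidate $\theta$, one sorts the $m$ numbers $\|S_i(\theta)\|$ in increasing order, breaking ties as in [3]. The region $\widehat\Theta_{n;(q,m)}$ consists of those $\theta$ for which $\|S_0(\theta)\|$ takes one of the first $m-q$ places.

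If the noise terms are independent and symmetric about zero, this region covers $\theta^*$ with probability exactly $1-q/m$ [3]. Our arguments are deterministic and apply to every realisation of the signs and the noise.

### 1.1 Problem statement and contribution of this note

An SPS region can be unbounded even though $R_n$ is invertible. It is bounded when sufficiently many of the matrices $K_i$ of Section 2 are positive definite. The main theorem of Carè [2] characterises this definiteness by an excitation condition on the two groups into which the $i$-th sign string splits the regressors. Our aim is to simplify the proof of that theorem.

The proof in [2] normalises $K_i$ by $R_n^{-1/2}$ and writes the result as a product of two positive semidefinite matrices. It then observes that they commute, diagonalises them simultaneously, and carries the conclusion back through the normalisation. We know of no other published proof. Szentpéteri and Csáji [6,7,8] quote the theorem from [2], and study $K_i$ further through a QR decomposition and eigenvalues.

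We keep Carè's idea of factoring a difference of squares, but we invert the product instead of diagonalising its factors. The inverse is visibly positive definite. The factors no longer have to commute, so the normalisation disappears as well.

The inversion step is classical. It is the identity $U(U+P)^{-1}P=(U^{-1}+P^{-1})^{-1}$ for the *parallel sum* of positive definite matrices, studied by Anderson and Duffin [1] and familiar from the matrix arithmetic–harmonic mean inequality. Our contribution is to notice that it settles Carè's theorem. The identity is verified within the proof, which relies on no cited result.

Section 2 fixes the notation, Section 3 contains the proof, and Section 4 records two by-products.

## 2 Technical Preliminaries

For $i=1,\dots,m-1$, define the symmetric matrices

$$Q_i\triangleq\frac1n\sum_{t=1}^n\alpha_{i,t}\varphi_t\varphi_t^\top,\qquad K_i\triangleq R_n-Q_iR_n^{-1}Q_i.$$

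We write $M\succ0$ when $M$ is symmetric and $x^\top Mx>0$ for all $x\ne0$. This property is preserved by sums. It also implies that $M$ is invertible with $M^{-1}\succ0$, because $x^\top M^{-1}x=y^\top My$ for $y=M^{-1}x$.

The interest of $K_i$ comes from two facts stated in [2], where the first is traced to the analysis in [3] (see also [5] for a related method).

**Fact 1.** *If at least $m-q$ of the matrices $K_1,\dots,K_{m-1}$ are positive definite, then $\widehat\Theta_{n;(q,m)}$ is bounded.*

**Fact 2.** *If, for some $i\ge1$, the matrix $K_i$ fails to be positive definite and $S_i(\hat\theta_n)\neq0$, then the region $\widehat\Theta_{n;(1,m)}$, built with $q=1$, is unbounded.*

Neither fact is used in Section 3. Both are proved in Section 4.1.

## 3 A short proof of the condition for $K_i\succ0$

Fix $i\in\{1,\dots,m-1\}$. In the terminology of [2], the regressors indexed by $I_u\triangleq\{t:\alpha_{i,t}=+1\}$ are *unperturbed*, and those indexed by $I_p\triangleq\{t:\alpha_{i,t}=-1\}$ are *perturbed*. Either set may be empty.

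The regressors indexed by a set $I$ are *exciting* if $G=\sum_{t\in I}\varphi_t\varphi_t^\top$ is invertible. In that case $G\succ0$. Indeed, $x^\top Gx=\sum_{t\in I}(\varphi_t^\top x)^2$ vanishes only if every term does, which forces $Gx=0$ and hence $x=0$.

**Theorem 1** (Carè [2]). *Let $R_n$ be invertible. Then $K_i\succ0$ if and only if the unperturbed regressors are exciting and so are the perturbed ones.*

**Proof.** Put $U=\frac1n\sum_{t\in I_u}\varphi_t\varphi_t^\top$ and $P=\frac1n\sum_{t\in I_p}\varphi_t\varphi_t^\top$, so that $R_n=U+P$ and $Q_i=U-P$. Then

$$K_i=(R_n+Q_i)R_n^{-1}(R_n-Q_i)=4\,UR_n^{-1}P,\tag{1}$$

since the cross terms $\pm Q_i$ cancel when the middle expression is expanded.

If $K_i\succ0$, then $K_i$ is invertible, and hence so are its square factors $U$ and $P$. Conversely, if $U$ and $P$ are invertible, then they are positive definite, and (1) gives

$$4K_i^{-1}=P^{-1}(U+P)U^{-1}=P^{-1}+U^{-1}\succ0.\tag{2}$$

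Hence $K_i\succ0$. □

## 4 Some implications

### 4.1 On the boundedness of the regions

The factorisation (1) has a counterpart for the sums $S_i$, which gives a self-contained passage from Theorem 1 to the SPS regions.

Let $\theta_u$ and $\theta_p$ be least squares estimates computed from the data indexed by $I_u$ and $I_p$, respectively. (Subsamples were already used by Hartigan [4] to obtain exact confidence intervals in regression with symmetric errors.) These estimates solve

$$U\theta_u=\frac1n\sum_{t\in I_u}\varphi_tY_t,\qquad P\theta_p=\frac1n\sum_{t\in I_p}\varphi_tY_t.$$

Normal equations are solvable even when their matrix is singular, and any solutions will do. Adding and subtracting the definitions of $S_0$ and $S_i$, we get

$$\begin{aligned}S_0(\theta)+S_i(\theta)&=2R_n^{-\frac12}U(\theta_u-\theta),\\ S_0(\theta)-S_i(\theta)&=2R_n^{-\frac12}P(\theta_p-\theta).\end{aligned}$$

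By (1), the inner product of these two vectors is

$$\|S_0(\theta)\|^2-\|S_i(\theta)\|^2=(\theta-\theta_u)^\top K_i(\theta-\theta_p).\tag{3}$$

**Proof of Fact 1.** If $K_i\succ0$, then (3) tends to $+\infty$ as $\|\theta\|\to\infty$, so the set $E_i\triangleq\{\theta:\|S_0(\theta)\|\le\|S_i(\theta)\|\}$ is bounded. Every point of $\widehat\Theta_{n;(q,m)}$ lies in at least $q$ of the sets $E_1,\dots,E_{m-1}$. By hypothesis, at most $q-1$ of these sets are unbounded. The region is therefore contained in the union of the bounded ones. □

**Proof of Fact 2.** By Theorem 1, $U$ or $P$ is singular. By (1), there is then an $x\ne0$ with $K_ix=0$. Since $K_i$ is symmetric, (3) is constant on the line $\{\hat\theta_n+sx:s\in\mathbb R\}$, where it equals $-\|S_i(\hat\theta_n)\|^2<0$. Thus $\|S_0(\theta)\|$ never takes the last place on this line, and the whole line lies in $\widehat\Theta_{n;(1,m)}$. □

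### 4.2 On the margin of positive definiteness

Formula (2) also shows that the less exciting of the two groups determines the smallest eigenvalue of $K_i$ up to a factor of two. Suppose that both groups are exciting, and let $\mu\triangleq\min\{\lambda_{\min}(U),\lambda_{\min}(P)\}$. Then

$$2\mu\le\lambda_{\min}(K_i)\le4\mu.$$

**Proof.** The matrices $U^{-1}$ and $P^{-1}$ are positive definite, and the larger of their largest eigenvalues is $1/\mu$. Hence $1/\mu\le\lambda_{\max}(U^{-1}+P^{-1})\le2/\mu$. By (2), the middle term equals $4/\lambda_{\min}(K_i)$. □

## 5 Conclusions

When $R_n$ is invertible, $K_i$ is four times the parallel sum of the matrices $U$ and $P$ built from the unperturbed and the perturbed regressors. The product form (1) shows that the excitation of both groups is necessary for $K_i\succ0$, and the inverse form (2) shows that it is sufficient. This proves Carè's theorem in full, using only sums, products and inverses of matrices.
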